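# THE 4D SEARCH CAN DESTROY CONJUGATE GRADIENT ACCELERATION IN THE LINEAR RESPONSE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally optimal preconditioned 4D conjugate gradient method of Bai and Li enlarges its search space by cutting every search vector into two halves. We determine its worst-case asymptotic convergence factor for one eigenpair, positive definite $K$ and $M$, exact arithmetic, and the exact preconditioner $H^{-1}$. If $g=1-\lambda_1^2/\lambda_2^2>0$ and the starting value is below $\lambda_2$, this factor for the eigenvalue error is $(1-g)/(1+g)$, rather than the conjugate gradient factor $(1-\sqrt g)/(1+\sqrt g)$. It is approached with matrices of order four and starting vectors arbitrarily close to the eigenvector. From such vectors, four steps without the splitting can outperform any prescribed number of steps with it. On the other hand, if one half of the initial residual vanishes and the initial error is small enough, the same method obeys an explicit Chebyshev bound at every step.

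**Key words.** linear response, 4D search, locally optimal conjugate gradient method, worst-case convergence, Chebyshev bound

**AMS subject classifications.** 65F15, 65F10, 15A18

## 1. Introduction.

We consider the linear response eigenvalue problem

$$Hz\equiv\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}y\\ x\end{bmatrix}=\lambda z,\tag{1.1}$$

where $K,M\in\mathbb R^{n\times n}$ are symmetric positive definite. Its eigenvalues are $\pm\lambda_j$, and we assume $0<\lambda_1<\lambda_2\le\cdots\le\lambda_n$. The number $\lambda_1$ is the minimum of the Thouless functional [1]

$$\rho(x,y)=\frac{x^{\mathrm T}Kx+y^{\mathrm T}My}{2|x^{\mathrm T}y|}.$$

With the generic preconditioner $H^{-1}$, the usual locally optimal conjugate gradient (CG) method [8] minimizes $\rho$ at step $i$ over

$$\operatorname{span}\{z_i,\ z_{i-1},\ H^{-1}z_i\}.\tag{1.2}$$

We call this the *unsplit method*. Bai and Li [2] proposed to give the two halves of each vector independent coefficients. For one eigenpair and the same preconditioner, their method LOP4DCG [2, Algorithm 4.1] takes for $(x_{i+1},y_{i+1})$ a minimizer of $\rho$ subject to

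$$x\in\operatorname{span}\{x_i,x_{i-1},K^{-1}y_i\},\qquad y\in\operatorname{span}\{y_i,y_{i-1},M^{-1}x_i\}.\tag{1.3}$$

Vectors with index $-1$ are omitted. The two spaces may have different dimensions, a case treated in [2, Appendix].

This *4D search* preserves the structure of $H$. It also searches a space that contains (1.2), so from the same two iterates it never makes a worse step than the unsplit method. But the speed of CG comes from relations between successive steps, and a better step need not respect them. We therefore ask: *does the 4D search retain the acceleration of CG, at least near the solution and with the exact preconditioner?*

The method has been extended in [3] and related to an indefinite locally optimal method in [10]. It serves as a benchmark for newer solvers [11], and the same splitting is used for generalized singular values [16]. For unsplit methods, Ovtchinnikov [12] obtained asymptotic upper bounds from a relation between two consecutive decrements. Benner and Liang [4] carried these over to definite pencils; see also [17]. For linear systems, Crowder and Wolfe [5] and Powell [14] showed that CG can lose finite termination if its first direction is wrong. Knyazev and Lashuk [9] showed that a varying preconditioner can slow CG down to steepest descent. In (1.3), however, the first directions are the standard ones and the preconditioner is fixed. To our knowledge, neither a matching lower bound nor a bound of square-root type has been published for this iteration.

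To state our results, put

$$\gamma=\frac{\lambda_1}{\lambda_2},\qquad g=1-\gamma^2,\qquad q=\frac{1-g}{1+g},\qquad \mathcal E_i=1-\frac{\lambda_1^2}{\rho_i^2},$$

where $\rho_i=\rho(x_i,y_i)$. Asymptotically, $\mathcal E_i$ is twice the relative eigenvalue error. We prove the following for (1.3) in exact arithmetic.

1. If $\rho_0<\lambda_2$, then $\limsup_i\mathcal E_i^{1/i}\le q$ (Theorem 3.1).
2. For every $\gamma$ and every tolerance there is a problem with $n=4$ and $\lambda_2=\lambda_3$ on which all ratios $\mathcal E_{i+1}/\mathcal E_i$, $i\ge2$, are within that tolerance of $q$. The starting vectors can be arbitrarily close to the eigenvector, and from them the unsplit method reaches the error $o(\mathcal E_0)$ in four steps (Theorem 5.1).
3. The same ratios occur for any prescribed number of steps on an open set of matrices and starting vectors with $n=4$ (Theorem A.1).
4. If $My_0\parallel x_0$ or $Kx_0\parallel y_0$, and $\mathcal E_0$ is small enough, then a Chebyshev bound holds for all $i$. Its factor tends to $(1-\sqrt g)/(1+\sqrt g)$ as $\mathcal E_0\to0$ (Theorem 6.1).

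Thus the answer is no, and the worst case costs of order $1/g$ steps per digit. The factor $q$ even exceeds the factor $(1-g)^2$ of the inverse iteration $x\leftarrow K^{-1}M^{-1}x$. Near the solution, a suitable choice of $y_0$ restores the order $1/\sqrt g$. The first statement adapts the argument of [12], and the other three are our main contribution.

Section 2 reformulates the iteration, and section 3 gives the upper bound. Section 4 studies a regime in which the two spaces in (1.3) have unequal dimensions. That regime yields both the slow examples of section 5 and the fast convergence of section 6. Section 7 concludes, and the appendix treats perturbed data.

**Notation.** We write $e_j$ for the $j$th coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $a\parallel b$ for parallel vectors. The semidefinite order is $\succeq$, and $T_i$ is the Chebyshev polynomial of the first kind of degree $i$. The *top Ritz vector* of a symmetric matrix in a subspace maximizes its Rayleigh quotient there.

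## 2. A singular value formulation.

Take a singular value decomposition $\lambda_1K^{-1/2}M^{-1/2}=P_1CP_2^{\mathrm T}$ with

$$C=\operatorname{diag}(1,\lambda_1/\lambda_2,\dots,\lambda_1/\lambda_n),$$

and set $u=P_1^{\mathrm T}K^{1/2}x$ and $v=P_2^{\mathrm T}M^{1/2}y$. Then $\lambda_1/\rho=2|u^{\mathrm T}Cv|/(\|u\|^2+\|v\|^2)$. Hence the next iterate maximizes $u^{\mathrm T}Cv$ over unit vectors in

$$\mathcal U_i=\operatorname{span}\{u_i,u_{i-1},Cv_i\},\qquad \mathcal V_i=\operatorname{span}\{v_i,v_{i-1},C^{\mathrm T}u_i\}.\tag{2.1}$$

These spaces do not depend on the scaling of $u_0$ and $v_0$. We take both of unit length, with $u_0^{\mathrm T}Cv_0>0$, and assume throughout that $\rho_0<\lambda_2$.

The values $\sigma_i=u_i^{\mathrm T}Cv_i=\lambda_1/\rho_i$ are nondecreasing and exceed $\gamma$. A compression of $C$ to a pair of subspaces has at most one singular value above $\gamma$. Consequently each iterate is unique up to a common sign. We choose the sign so that the first entries of $u_i$ and $v_i$ are positive. Equivalently, $[u_{i+1};v_{i+1}]$ is the top Ritz vector in $\mathcal U_i\times\mathcal V_i$ of

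$$\widehat C=\begin{bmatrix}0&C\\ C^{\mathrm T}&0\end{bmatrix}.$$

We shall use the following elementary linearization of a Rayleigh–Ritz step at $z_*=[e_1;e_1]$.

**LEMMA 2.1.** *Consider sequences of numbers $\varepsilon\to0^+$, matrices $C=1\oplus D\to C_*=1\oplus D_*$ with $\|D_*\|<1$, and subspaces $\mathcal S\to\operatorname{span}\{z_*\}\oplus\mathcal S_*$ with $\mathcal S_*\perp z_*$. Suppose $z_*+\varepsilon w\in\mathcal S$, where $w\perp z_*$ and $w\to w_*$. Then the top Ritz vector of $\widehat C$ in $\mathcal S$ is eventually a multiple of $z_*+\varepsilon w'$ with $w'\perp z_*$, and $w'$ tends to the minimizer of the quadratic form of $I-\widehat C_*$ on $w_*+\mathcal S_*$.*

*Proof.* One minus the Rayleigh quotient of $z_*+\varepsilon w'$ equals

$$\varepsilon^2\,\frac{w'^{\mathrm T}(I-\widehat C)w'}{2+\varepsilon^2\|w'\|^2},$$

and $I-\widehat C$ is uniformly positive definite on $z_*^\perp$. The top Ritz value is $1-O(\varepsilon^2)$, so its vector has the stated form with bounded $w'$. The admissible $w'$ fill the affine space $w+(\mathcal S\cap z_*^\perp)$, which tends to $w_*+\mathcal S_*$. Every limit point of the optimal $w'$ is therefore the unique minimizer there. ∎

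## 3. An upper bound.

Fix $i$ with $f=1-\sigma_i>0$, and put

$$z=[u_i;v_i]/\sqrt2,\qquad r=\widehat Cz-\sigma_iz,\qquad G=\|r\|^2,\qquad \delta'=\sigma_{i+1}-\sigma_i.$$

The form of $Q=\sigma_{i+1}I-\widehat C$ is positive semidefinite on $\mathcal U_i\times\mathcal V_i$, which contains $z$ and $r$. This gives $G^2\le\delta'\,r^{\mathrm T}Qr\le2\delta'G$. Since $(\widehat C-I)(\widehat C-\gamma I)\succeq0$, we also have Temple's inequality $G\ge f(\sigma_i-\gamma)$. Thus $\delta'\ge f(\sigma_0-\gamma)/2>0$, and $\sigma_i\to1$.

Now let $i\ge1$. Put $z_-=[u_{i-1};v_{i-1}]/\sqrt2$, $\delta=\sigma_i-\sigma_{i-1}$, and

$$c=z^{\mathrm T}z_-,\qquad d=z_--cz,\qquad S=\|d\|^2=1-c^2.$$

The residual $r$ is orthogonal to the previous search space, and so to $z$, $z_-$, and $\widehat Cz_-$. The Gram matrix of $Q$ on $z,d,r$ is therefore

$$\begin{bmatrix}\delta'&0&-G\\ 0&\delta+\delta'S&cG\\ -G&cG&r^{\mathrm T}Qr\end{bmatrix}\succeq0.$$

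The vector $d$ is the second Ritz vector of $\widehat C$ in $\operatorname{span}\{z,z_-\}$, so $\delta=d^{\mathrm T}(\sigma_iI-\widehat C)d\ge(\sigma_i-\gamma)S$. Taking a Schur complement, we obtain

$$\frac{r^{\mathrm T}Qr}{G^2}\ge\frac{\delta+\delta'}{\delta'(\delta+\delta'S)}\ge\Big(\frac1\delta+\frac1{\delta'}\Big)\Big(1+\frac f{\sigma_i-\gamma}\Big)^{-1}.\tag{3.1}$$

To bound the left side from above, expand

$$z^{\mathrm T}(I-\widehat C)(\gamma^2I-\widehat C^2)z=2\sigma_iG-f(\sigma_i^2-\gamma^2)-r^{\mathrm T}(I-\widehat C)r.\tag{3.2}$$

Only the eigenvalue $-1$ of $\widehat C$ contributes negatively to the left side of (3.2). The coordinates of $z$ along the unit eigenvectors for $\pm1$ are $t_\pm=e_1^{\mathrm T}(u_i\pm v_i)/2$. They satisfy

$$|t_-|\le1-t_+\le1-t_+^2\le f/(1-\gamma).$$

Hence $r^{\mathrm T}Qr\le r^{\mathrm T}(I-\widehat C)r\le2G-F$ with $F=gf-O(f^2)$. Here and in the rest of this section, the constants and the required smallness of $f$ depend only on $\gamma$. Since $(2G-F)/G^2\le1/F$, inequality (3.1) gives

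$$\frac f\delta+\frac f{\delta'}\le\frac1g+O(f).$$

In terms of the two successive ratios $\alpha=f/(f+\delta)$ and $\beta=(f-\delta')/f$, it follows that

$$\frac{2\sqrt{\alpha\beta}}{1-\sqrt{\alpha\beta}}\le\frac\alpha{1-\alpha}+\frac\beta{1-\beta}\le\frac1g-1+O(f)=\frac{2q}{1-q}+O(f).$$

The first inequality is the arithmetic–geometric mean inequality, applied term by term to the geometric series. Thus $\alpha\beta\le q^2+O(f)$. Finally, $\mathcal E_{i+1}/\mathcal E_{i-1}=\alpha\beta(1+O(\mathcal E_{i-1}))$, and this ratio never exceeds one. We have proved the following.

**THEOREM 3.1.** *If $\rho_0<\lambda_2$, then the iteration (1.3) satisfies $\mathcal E_i\to0$ and*

$$\mathcal E_{i+1}\le(q^2+c_\gamma\mathcal E_{i-1})\,\mathcal E_{i-1}\quad\text{for } i\ge1,$$

*where $c_\gamma$ depends only on $\gamma$. In particular, $\limsup_i\mathcal E_i^{1/i}\le q$.*

## 4. The unequal dimension regime.

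### 4.1. Alternating residuals.

It is possible for the two halves of the residual to vanish alternately for all time. Reid [15] exploited the analogous phenomenon for linear systems with Property A. Here it holds exactly in the nonlinear iteration.

**LEMMA 4.1.** *Suppose that $u_i\parallel Cv_i$ and $Cu_{i-1}\in\operatorname{span}\{v_i,v_{i-1}\}$ for some $i\ge1$. Set $w_0=u_{i-1}$, $w_1=v_i$, $w_2=u_{i+1}$, $w_3=v_{i+2}$, and so on. Then for all $j\ge1$ we have $\sigma_{i-1+j}=\|Cw_j\|$, and*

$$w_{j+1}\ \text{ is the top Ritz vector of } C^2 \text{ in } \operatorname{span}\{Cw_j,w_{j-1}\}.\tag{4.1}$$

*Proof.* The hypotheses give $\mathcal U_i=\operatorname{span}\{Cv_i,u_{i-1}\}$ and $C\mathcal U_i\subseteq\mathcal V_i$. Hence $u_{i+1}$ maximizes $\|Cu\|$ over unit vectors in $\mathcal U_i$, and $v_{i+1}\parallel Cu_{i+1}$. Since $Cv_i\parallel u_i$, the hypotheses hold at step $i+1$ with $u$ and $v$ interchanged. ∎

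### 4.2. Chains.

For unit vectors $w_j$ with $c_j=e_1^{\mathrm T}w_j>0$, write

$$s_j=\|Cw_j\|^2,\qquad f_j=1-s_j,\qquad \delta_j=s_j-s_{j-1},\qquad r_j=C^2w_j-s_jw_j.$$

We call the sequence a *chain* if it obeys (4.1), $\gamma^2<s_0<s_1$, and $r_1\perp Cw_0$. A chain is stopped if some $f_j$ vanishes. By (4.1), $r_j\perp Cw_{j-1}$ for every $j\ge1$. The location of the spectrum of $C^2$ gives

$$g(1-c_j^2)\le f_j,\qquad \|r_j\|^2\ge f_j(s_j-\gamma^2).\tag{4.2}$$

We also put

$$m_j=w_j^{\mathrm T}Cw_{j-1},\qquad l_j=w_{j+1}^{\mathrm T}w_{j-1},\qquad \Delta_j=\frac{f_j}{s_j-\gamma^2},$$

so that $1+\Delta_j=g/(s_j-\gamma^2)$.

**LEMMA 4.2.** *In a chain, let $j\ge1$ and $f_j>0$. Then $\delta_{j+1}>0$, and there are $a_j,b_j>0$ such that*

$$Cw_j=a_jw_{j+1}+b_jw_{j-1},\qquad \frac{b_j}{a_j}=l_j\frac{\delta_{j+1}}{\delta_j}.\tag{4.3}$$

*Moreover,*

$$\|r_j\|^2=a_jm_{j+1}\delta_{j+1}\ge b_jm_j\delta_j,\tag{4.4}$$

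$$(1+\Delta_0)^{-1}\le l_1\cdots l_j\le1.\tag{4.5}$$

*Proof.* The Rayleigh quotient of $C^2$ at $Cw_j$ is $s_j+\|r_j\|^2/s_j$, so $\delta_{j+1}>0$ by (4.2).

The matrix $L=C^2-\gamma^2I$ equals $ge_1e_1^{\mathrm T}$ minus a positive semidefinite matrix. Let $w,w'$ have positive first entries, with $w^{\mathrm T}Lw>0$ and $w'^{\mathrm T}Lw'>0$. Then the reversed Cauchy–Schwarz inequality holds:

$$w^{\mathrm T}Lw'\ge(w^{\mathrm T}Lw)^{1/2}(w'^{\mathrm T}Lw')^{1/2}.$$

Apply it to $w_j^{\mathrm T}LCw_{j-1}=(s_j-\gamma^2)m_j$ and to $w_{j+1}^{\mathrm T}Lw_{j-1}=(s_{j+1}-\gamma^2)l_j$. We obtain

$$m_j>0,\qquad l_j\ge\Big(\frac{s_{j-1}-\gamma^2}{s_{j+1}-\gamma^2}\Big)^{1/2}.$$

The product of these lower bounds telescopes, which proves (4.5).

Put $Q=s_{j+1}I-C^2$. The vector $Qw_{j+1}$ is orthogonal to the space in (4.1), and

$$w_{j-1}^{\mathrm T}Qw_{j-1}=\delta_j+\delta_{j+1},\qquad w_{j-1}^{\mathrm T}QCw_j=\delta_{j+1}m_j,\qquad (Cw_j)^{\mathrm T}QCw_j=s_j\delta_{j+1}-\|r_j\|^2.$$

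The first identity shows that $w_{j+1},w_{j-1}$ form a basis of that space, which defines $a_j$ and $b_j$. Multiplying the expansion of $Cw_j$ by $w_{j-1}^{\mathrm T}Q$ and by $w_{j-1}^{\mathrm T}$ gives

$$b_j=\frac{m_j\delta_{j+1}}{\delta_j+\delta_{j+1}},\qquad a_jl_j=m_j-b_j=\frac{m_j\delta_j}{\delta_j+\delta_{j+1}}.$$

This proves positivity and (4.3). Multiplying instead by $(Cw_j)^{\mathrm T}Q$ and by $(Cw_j)^{\mathrm T}$ gives

$$\|r_j\|^2=\delta_{j+1}(s_j-b_jm_j),\qquad s_j-b_jm_j=a_jm_{j+1}.$$

Since $s_j\ge m_j^2$ and $\delta_{j+1}(m_j-b_j)=\delta_jb_j$, (4.4) follows. ∎

### 4.3. An almost conserved quantity.

Suppose that $\lambda_2=\lambda_3$, so that $C$ acts as $\gamma I$ on $E=\operatorname{span}\{e_2,e_3\}$. Let $W_j$ be the area of the parallelogram spanned by the projections of $w_{j-1}$ and $w_j$ onto $E$. The quotient $W_j/\delta_j$ measures rotation in $E$ per unit of progress. The next proof shows that it hardly changes along a chain with small $\Delta_0$.

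**LEMMA 4.3.** *Let $\lambda_2=\lambda_3$, and consider a chain with $\omega=W_1/\delta_1>0$. Put $g'=s_0-\gamma^2$. Then the chain never stops, and for every $j\ge1$ the number $X=f_{j-1}/f_j-1$ satisfies*

$$\frac{\gamma^2g'^3\omega^2}{g}\,X^2-(1-g')X+g'\le0.\tag{4.6}$$

*Proof.* Project the recurrence in (4.3) onto $E$ and take its determinant with the projection of $w_j$. This gives $a_jW_{j+1}=b_jW_j$, that is,

$$\frac{W_{j+1}}{\delta_{j+1}}=l_j\frac{W_j}{\delta_j}.$$

By (4.5), $W_j\ge(g'/g)\,\omega\delta_j>0$. In particular $w_j\ne e_1$, so the chain continues.

The vector $d=Cw_{j-1}-(c_{j-1}/c_j)w_j$ is orthogonal to $e_1$. Since $r_j$ is orthogonal to $w_j$ and $Cw_{j-1}$, (4.2) gives

$$g'\|d\|^2\le d^{\mathrm T}(s_jI-C^2)d=s_{j-1}\delta_j-\|r_{j-1}\|^2\le\delta_j-g'f_{j-1}.$$

The projections of $d$ and $w_j$ onto $E$ span a parallelogram of area $\gamma W_j$. Thus $\gamma^2W_j^2\le\|d\|^2f_j/g$, again by (4.2). Combining the three estimates and dividing by $f_j^2$ yields (4.6). ∎

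## 5. Slow convergence.

We now construct starting vectors from which two steps of the 4D search lead into a chain with large $\omega$. Let

$$C=\operatorname{diag}(1,\gamma,\gamma,\tau),\qquad 0<\tau<\gamma,$$

which corresponds to $K=M=C^{-1}$. In this section iterates are specified up to positive factors.

### 5.1. The starting vectors.

Let $p$ be the unit vector along $e_1+\varepsilon(e_2+\tau^{-1/2}e_4)$. Put

$$s=\|Cp\|^2,\qquad h=C^2p-sp,\qquad \ell=\varepsilon\sqrt g,\qquad \mathcal W=\operatorname{span}\{p,h,e_3\}.$$

The vectors $p,h,e_3$ are mutually orthogonal. Let $p'=p+\alpha h$ be the top Ritz vector of $C^2$ in $\operatorname{span}\{p,h\}$, with Ritz value $s'$. Then

$$s'=s+\alpha\|h\|^2,\qquad \alpha^{-1}=s'-h^{\mathrm T}C^2h/\|h\|^2.$$

Keep $\tau$ fixed and let $\varepsilon\to0^+$. Since $h=-\varepsilon\big(ge_2+(1-\tau^2)\tau^{-1/2}e_4\big)+O(\varepsilon^2)$, we have

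$$\alpha\to\alpha_0=\frac{g^2\tau+(1-\tau^2)^2}{g^3\tau+(1-\tau^2)^3}\in(1,1/g).$$

We want the first iterate to be

$$\hat u=C(p+\ell e_3),\qquad \hat v=C\hat u-\theta p',\qquad\text{where }\ \theta=\frac{s^2-\gamma^2s+\|h\|^2}{s'}\to g.\tag{5.1}$$

Write $\hat v=(s-\theta)(p+th+\ell'e_3)$. Then

$$t\to t_0=\frac{1-g\alpha_0}{\gamma^2}\in(0,1),\qquad \ell'/\ell\to1.$$

The component of $p'$ orthogonal to $\hat v$ is $p_\perp=p'-\mu(p+th+\ell'e_3)$, with $\mu\to1$. Let $\mathcal P$ be the plane in $\mathcal W$ orthogonal to $p_\perp$. It is spanned by $\hat v$ and $h+\nu e_3$, where

$$\nu=\frac{(\alpha-\mu t)\|h\|^2}{\mu\ell'}.$$

The quotient $\nu/\varepsilon$ has a finite positive limit. We take

$$v_0=p+(\ell'-t\nu)e_3,\qquad u_0=Cv_0+\beta e_3,\qquad \gamma\beta=\big(1-(s-\gamma^2)t\big)\nu+(s-\gamma^2)\ell'.\tag{5.2}$$

For small $\varepsilon$ we have $\beta>0$.

*The first step.* By (5.2), $v_0\in\mathcal P$ and $Cu_0=sv_0+h+\nu e_3$. Hence

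$$\mathcal U_0=\operatorname{span}\{Cp,e_3\},\qquad \mathcal V_0=\mathcal P.$$

The choice of $\theta$ gives $(Cp)^{\mathrm T}C\hat v=\gamma^2s$, and $e_3^{\mathrm T}C\hat v=\gamma^3\ell$. Therefore the projection of $C\hat v$ onto $\mathcal U_0$ is $\gamma^2\hat u$. Also $C\hat u=\hat v+\theta p'$ lies in $\operatorname{span}\{\hat v,p_\perp\}$, so its projection onto $\mathcal V_0$ is a multiple of $\hat v$. Thus $(\hat u,\hat v)$ is a singular pair of the compression. Its singular value tends to $1$ and so exceeds $\gamma$. Consequently $(u_1,v_1)=(\hat u,\hat v)$.

*The second step.* We have $Cu_0\in\mathcal P$ but $Cu_1\notin\mathcal P$, so $u_0$ and $u_1$ span $\mathcal U_0$. Since $t\ne0$, it follows that

$$\mathcal U_1=C\mathcal W,\qquad \mathcal V_1=\mathcal W.$$

Hence $v_2$ is the top Ritz vector of $C^2$ in $\mathcal W$, namely $p'$, and $u_2\parallel Cv_2$. By (5.1), $Cu_1\in\operatorname{span}\{v_1,v_2\}$, so Lemma 4.1 applies with $i=2$. Its first two vectors are $w_0=u_1$ and $w_1=v_2$. They satisfy $r_1\perp Cw_0$, because $Cu_1\in\mathcal W$.

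### 5.2. The rate.

For a vector $w$ with positive first entry, define $\widetilde w\perp e_1$ by $w\parallel e_1+\varepsilon\widetilde w$. Let first $\varepsilon\to0$ and then $\tau\to0$. Since $\alpha_0$ and $t_0$ are $1+O(\tau)$, the formulas above give

$$\begin{gathered}\widetilde u_1\to\gamma(e_2+\sqrt g\,e_3),\qquad \widetilde v_1\to\gamma^2e_2+\sqrt g\,e_3,\\ \widetilde u_2\to\gamma^3e_2,\qquad \widetilde v_2\to\gamma^2e_2,\qquad \mathcal U_1\to\operatorname{span}\{e_1,e_2,e_3\}.\end{gathered}\tag{5.3}$$

**THEOREM 5.1.** *Let $0<\gamma<1$ and $\eta>0$. For every sufficiently small $\tau>0$, the problem $K=M=\operatorname{diag}(1,\gamma^{-1},\gamma^{-1},\tau^{-1})$, with the starting vectors (5.2) scaled to unit length, has the following properties.*

1. *For the iteration (1.3), $\mathcal E_0/\varepsilon^2$ and $\mathcal E_2/\varepsilon^2$ have finite positive limits as $\varepsilon\to0$.*
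2. *For every sufficiently small $\varepsilon$, this iteration does not terminate, and*
$$\Big|\frac{\mathcal E_{i+1}}{\mathcal E_i}-\frac{1-g}{1+g}\Big|<\eta\quad\text{for all } i\ge2.$$
3. *From the same start, the unsplit method (1.2) has error $o(\varepsilon^2)$ after four steps.*

*Proof.* For fixed small $\tau$, the pairs $(\widetilde u_0,\widetilde v_0)$ and $(\widetilde u_2,\widetilde v_2)$ have nonzero limits as $\varepsilon\to0$. This proves the first assertion.

For $w_0=u_1$ and $w_1=v_2$, (5.3) gives the iterated limits

$$\frac{f_0}{\varepsilon^2}\to g\gamma^2(1+g),\qquad \frac{f_1}{\varepsilon^2}\to g\gamma^4,\qquad \frac{\delta_1}{\varepsilon^2}\to2g^2\gamma^2,\qquad \frac{W_1}{\varepsilon^2}\to\gamma^3\sqrt g.$$

The sequence of Lemma 4.1 is therefore a chain, with $g'\to g$ and $\omega\to\gamma/(2g^{3/2})$. The polynomial in (4.6) does not depend on $j$, and it tends to

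$$\frac{\gamma^4}{4g}X^2-\gamma^2X+g=\frac{(\gamma^2X-2g)^2}{4g}.$$

Hence $f_{j-1}/f_j\to1+2g/\gamma^2=1/q$, uniformly in $j$. Since $\mathcal E_{j+1}=f_j$ for $j\ge1$, the second assertion follows.

For the third, fix $\tau$ and write the unsplit iterates as multiples of $z_*+\varepsilon\xi_i$ with $\xi_i\perp z_*$. The search space is spanned by $z_*+\varepsilon\xi_i$, $(I-\widehat C)\xi_i$, and, if $i\geq1$, $\xi_i-\xi_{i-1}$. The vector $\xi_0$ has a limit in $e_1^\perp\times e_1^\perp$.

By Lemma 2.1 and induction, the $\xi_i$ tend to the iterates of linear CG for $(I-\widehat C)\xi=0$, up to and including its terminating step. Indeed, before termination the CG residual and the previous CG step are nonzero and orthogonal, so the search spaces converge. All limiting Ritz values other than $1$ lie in $[-\gamma,\gamma]$, so minimizing $\rho$ selects the top Ritz vector.

On $e_1^\perp\times e_1^\perp$, the matrix $I-\widehat C$ has only the eigenvalues $1\pm\gamma$ and $1\pm\tau$. Linear CG thus terminates within four steps. At that step the unsplit error is $o(\varepsilon^2)$, and later steps cannot increase it. ∎

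Theorems 3.1 and 5.1 together determine the worst case.

**COROLLARY 5.2.** *For fixed $\gamma\in(0,1)$, the supremum of $\limsup_i\mathcal E_i^{1/i}$ for the iteration (1.3), over all problems with $\lambda_1/\lambda_2=\gamma$ and all starts with $\rho_0<\lambda_2$, equals $(1-g)/(1+g)$. It does not change if, for each problem, the starts are confined to an arbitrarily small neighborhood of the eigenvector.*

*Remark 5.1.* The damage is done by a very successful step. At the second step the split spaces contain $e_3$, and that error component is removed exactly. The difference of iterates then points mostly along $e_3$ when $g$ is small, while the remaining error points along $e_2$. The iterates start to circle the eigenvector, and by Lemma 4.3 they never stop.

*Remark 5.2.* The example extends to every block size $k$ in [2, Algorithm 4.1], with $\gamma=\lambda_k/\lambda_{k+1}$. Append $k-1$ smaller eigenvalues and include their exact eigenvectors in the starting block. The $k$th Ritz value then follows the sequence of Theorem 5.1.

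## 6. Fast convergence from consistent starting vectors.

Call $(x_0,y_0)$ *consistent* if $My_0\parallel x_0$ or $Kx_0\parallel y_0$. Equivalently, one half of the residual can be made to vanish by rescaling $y_0$. For instance, $y_0=M^{-1}x_0$ is consistent with any $x_0$.

**THEOREM 6.1.** *Let the start be consistent, with $\lambda_1<\rho_0<\lambda_2$, and put*

$$\Delta=\frac{\mathcal E_0}{g-\mathcal E_0},\qquad \hat\gamma=\gamma\,e^{2\Delta/g},\qquad \hat g=1-\hat\gamma^2.$$

*If $\hat\gamma<1$, then for all $i\ge0$ the iteration (1.3) satisfies*

$$\frac{\mathcal E_i}{\mathcal E_0}\le\frac{(1+\Delta)^2}{T_i(1/\hat\gamma)^2}\le4(1+\Delta)^2\Big(\frac{1-\sqrt{\hat g}}{1+\sqrt{\hat g}}\Big)^i.\tag{6.1}$$

*In particular, if $\mathcal E_0\le g^3/9$, then (6.1) holds with $\hat g\ge g/2$.*

We compare the iteration with exact CG for a tridiagonal matrix built from its own coefficients. This strategy comes from the finite precision analyses of Paige [13] and Greenbaum [6]. Here we need a bound on the spectrum of that matrix which is uniform in the number of steps.

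*Proof.* By symmetry, assume $v_0\parallel Cu_0$. Then $\mathcal V_0$ is one-dimensional, $v_1=v_0$, and $u_1\parallel Cv_1$. Lemma 4.1 with $i=1$ produces a chain with $f_j=\mathcal E_j$ for all $j\ge0$ and $\Delta_0=\Delta$. Moreover, $Cw_0=a_0w_1$ with $a_0=m_1=\sqrt{s_0}$, and $\|r_0\|^2=a_0m_1\delta_1$. Together with (4.4), this gives

$$b_j\|r_{j-1}\|^2\le a_{j-1}\|r_j\|^2\qquad(j\ge1).\tag{6.2}$$

Comparison of $w_{j+1}$ with $Cw_j$ also gives

$$\Delta_{j+1}\le\frac{w_j^{\mathrm T}C^2(I-C^2)w_j}{w_j^{\mathrm T}C^2(C^2-\gamma^2I)w_j}\le\gamma^2\Delta_j,\tag{6.3}$$

because the numerator is at most $\gamma^2f_j$ and the denominator is at least $s_j-\gamma^2$.

Fix $N$ with $f_{N-1}>0$. Let $J_N$ be the symmetric tridiagonal matrix of order $N$ with zero diagonal and off-diagonal entries $\sqrt{a_{j-1}b_j}$, $1\le j<N$.

*1. We show that $\|J_N\|\le\hat\gamma$.* Let $A$ be the restriction of $\widehat C$ to $e_1^\perp\times e_1^\perp$, so that $\|A\|=\gamma$. Let $\psi_j$ have $(I-C^2)w_j$ in its first half for even $j$ and in its second half for odd $j$, the other half being zero. With $b_0=0$,

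$$A\psi_j=a_j\psi_{j+1}+b_j\psi_{j-1},\qquad \psi_j\perp\psi_{j+1}.$$

By (4.2), the number $\nu_j=\|\psi_j\|^2=\|r_j\|^2+f_j^2$ lies between $\|r_j\|^2$ and $(1+\Delta_j)\|r_j\|^2$. Thus (6.2) implies

$$b_j\nu_{j-1}\le(1+\Delta_{j-1})\,a_{j-1}\nu_j.\tag{6.4}$$

Put $\gamma_0=\pi_0=\gamma$ and

$$\gamma_j=(1+2\Delta_{j-1})\gamma_{j-1},\qquad \pi_j=\gamma_j-\frac{a_{j-1}b_j}{\pi_{j-1}},\qquad d_j=\pi_j\psi_j-a_j\psi_{j+1}.$$

We claim that, for $0\le j<N$,

$$\pi_j>0,\qquad \gamma_jI-A\succeq\frac{d_jd_j^{\mathrm T}}{\pi_j\nu_j}.\tag{6.5}$$

Let $B_0=\gamma I-A\succeq0$. For $j\ge1$, assume (6.5) at $j-1$ and set

$$B_j=\gamma_jI-A-\frac{b_j}{a_{j-1}\nu_j\pi_{j-1}}\,d_{j-1}d_{j-1}^{\mathrm T}.$$

By (6.4),

$$B_j\succeq\gamma_jI-A-(1+\Delta_{j-1})(\gamma_{j-1}I-A)=\Delta_{j-1}(\gamma_{j-1}I+A)\succeq0.$$

Since $\psi_j^{\mathrm T}A\psi_j=0$, we have $\psi_j^{\mathrm T}B_j\psi_j>0$, also for $j=0$. Using $d_{j-1}^{\mathrm T}\psi_j=-a_{j-1}\nu_j$, we find $B_j\psi_j=d_j$, and hence $\psi_j^{\mathrm T}B_j\psi_j=\pi_j\nu_j$. So $\pi_j>0$. The Cauchy–Schwarz inequality for $B_j$ now gives $\gamma_jI-A\succeq B_j\succeq d_jd_j^{\mathrm T}/(\pi_j\nu_j)$, which proves the claim.

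The $\pi_j$ are the pivots of $\operatorname{diag}(\gamma_0,\dots,\gamma_{N-1})-J_N$, so this matrix is positive definite. By (6.3), $\sum_j\Delta_j\le\Delta/g$, and hence $\gamma_j\le\hat\gamma$. The spectrum of $J_N$ is symmetric about zero, so $\|J_N\|\le\hat\gamma$.

*2. We compare the decrements.* Apply linear CG to $(I-J_N)x=e_1$, starting from zero, and let $R_i$ be its squared energy error at step $i$. Then $R_N=0$. The classical Chebyshev estimate [7], for a spectrum in $[1-\hat\gamma,1+\hat\gamma]$, states that

$$R_i\le R_0/T_i(1/\hat\gamma)^2.\tag{6.6}$$

The $i$th Krylov space is spanned by $e_1,\dots,e_i$. Let $P_j=\det(I-J_j)$, with $P_0=1$. Block elimination gives

$$R_j-R_{j+1}=e_1^{\mathrm T}(I-J_{j+1})^{-1}e_1-e_1^{\mathrm T}(I-J_j)^{-1}e_1=\frac{\prod_{k=1}^ja_{k-1}b_k}{P_jP_{j+1}},$$

where the subtracted term is absent for $j=0$. The first entries of the chain satisfy $c_j=a_jc_{j+1}+b_jc_{j-1}$. Comparing this with the recurrence for $P_j$ shows that $P_j=a_0\cdots a_{j-1}c_j/c_0$. By (4.3), therefore,

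$$R_j-R_{j+1}=\frac{c_0^2}{a_0\delta_1}\cdot\frac{l_1\cdots l_j}{c_jc_{j+1}}\cdot\delta_{j+1}.$$

The first factor does not depend on $j$. The second lies in $[(1+\Delta)^{-1},1+\Delta]$ by (4.2) and (4.5). Summing over $j$ and using (6.6), we obtain

$$f_i-f_N\le\frac{(1+\Delta)^2}{T_i(1/\hat\gamma)^2}\,(f_0-f_N)\qquad(0\le i\le N).$$

Let $N\to\infty$, or take for $N$ the index at which the chain stops. This proves the first inequality in (6.1). The second follows from $T_i(t)\ge\frac12(t+\sqrt{t^2-1})^i$ for $t\ge1$.

Finally, $\mathcal E_0\le g^3/9$ implies $\Delta\le g^2/8$, and then $\hat\gamma^2\le(1-g)e^{g/2}\le1-g/2$. ∎

*Remark 6.1.* From a consistent start, one of $K^{-1}y_i$ and $M^{-1}x_i$ is redundant at every step. An implementation should omit it, so that rounding errors do not supply a spurious search direction. Each step then needs only one linear solve.

*Example 6.1.* Let $g=10^{-4}$. The worst-case factor in Corollary 5.2 corresponds to about 11,500 steps per decimal digit of the eigenvalue. For consistent starts, the limiting factor in (6.1) corresponds to about 115 steps.

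## 7. Concluding remarks.

For one eigenpair and the exact generic preconditioner, the worst-case factor of the 4D CG method is $(1-g)/(1+g)$, and a more accurate start does not improve it. A consistent and sufficiently accurate start gives the square-root rate. Both behaviors occur when the two search spaces have unequal dimensions, so the case deferred to the appendix of [2] turns out to govern the worst case.

Several questions remain. We have not shown that slow convergence lasts forever on an open set of data, nor how often it arises from random starts. The sufficient condition $\mathcal E_0\le g^3/9$ is probably far from necessary. It would also be useful to have a counterpart of Theorem 6.1 for blocks and for inexact preconditioners.

## Appendix. Slow convergence on an open set.

The examples of section 5 have a double eigenvalue and half residuals that vanish exactly. Under a perturbation, a tiny half residual adds a whole direction to the search space, so the iteration is not obviously continuous there. We show that the extra direction does not help for any prescribed number of steps.

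**THEOREM A.1.** *Let $0<\gamma<1$, $\eta>0$, and $N\ge2$, and put $q=\gamma^2/(2-\gamma^2)$. There is a nonempty open set of data $(K,M,x_0,y_0)$ with $n=4$ on which $|\lambda_1/\lambda_2-\gamma|<\eta$, $\mathcal E_0<\eta$, and the iteration (1.3) satisfies*

$$|\mathcal E_{i+1}/\mathcal E_i-q|<\eta\quad\text{for } 2\le i\le N.$$

*Proof.* Choose a sequence of the examples (5.2), with $\tau\to0$ and $\varepsilon\to0$, along which $\mathcal E_0\to0$ and (5.3) holds. For nearby data, choose $P_1$ and $P_2$ in section 2 close to the identity, so that $C=1\oplus D$ with $D$ not necessarily diagonal.

In each example, the spaces of the first two steps have full dimension. The first two iterates and $\mathcal U_1$ therefore depend continuously on the data. Hence the examples have open neighborhoods with the following property: for any selection of one point from each neighborhood, (5.3) holds, $\mathcal E_0\to0$, and $D\to D_*=\operatorname{diag}(\gamma,\gamma,0)$.

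It suffices to show that $\mathcal E_{i+1}/\mathcal E_i\to q$ for every such selection and every fixed $i\ge2$. Then all but finitely many of the neighborhoods satisfy the theorem, since otherwise we could select violating points.

Identify $E$ with $\mathbb C$ by $e_2=1$ and $e_3=\sqrt{-1}$. With $g=1-\gamma^2$, put

$$\zeta=\frac{\gamma}{1+\sqrt{-g}},\qquad \phi_i=\gamma^2\zeta^{i-2},\qquad \mathcal L=\operatorname{span}\{e_1,e_2,e_3\}.$$

We claim the following for even $i\ge2$, and the same with $u,\mathcal U$ and $v,\mathcal V$ interchanged for odd $i$:

$$\widetilde v_i\to\phi_i,\qquad \widetilde u_i\to\gamma\phi_i,\qquad \widetilde u_{i-1}\to\phi_i/\zeta,\qquad \mathcal U_{i-1}\to\mathcal L,\tag{A.1}$$

and $\widetilde v_{i-1}$ tends to a nonreal multiple of $\phi_i$. For $i=2$ this is (5.3). Assume the claim for some $i$, which we may take to be even.

The three vectors that span $\mathcal V_i$ have scaled limits $\phi_i$, $\gamma^2\phi_i$, and a nonreal multiple of $\phi_i$. These points of $E$ are not collinear, so $\mathcal V_i\to\mathcal L$.

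The space $\mathcal U_i$ is spanned by $u_i$, $u_{i-1}$, and $Cv_i-\sigma_iu_i$. The last vector is orthogonal to $\mathcal U_{i-1}$. So either it vanishes, or its direction tends to that of $e_4$. We pass to the subsequences on which one or the other alternative holds.

By Lemma 2.1, $(\widetilde u_{i+1},\widetilde v_{i+1})$ tends to the minimizer of

$$\|u\|^2+\|v\|^2-2u^{\mathrm T}D_*v.$$

Here $v$ ranges over $E$, and $u$ ranges over the line through $\gamma\phi_i$ and $\phi_i/\zeta$, possibly plus multiples of $e_4$. The directions $[e_4;0]$ and $[e_1;-e_1]$ are decoupled from the others in the limiting form, so their optimal coefficients are zero. In both alternatives, then, $v=\gamma u$, and $u$ is the point of that line nearest to the origin.

That point is $\zeta\phi_i$, because $\gamma-\zeta$ and $\zeta^{-1}-\gamma$ are both purely imaginary multiples of $\zeta$. This proves the claim for $i+1$.

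It follows from (A.1) that $\mathcal E_i/\varepsilon^2\to g|\phi_i|^2$. Since $|\zeta|^2=q$, the proof is complete. ∎
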